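# A Short Proof of the Representation Theorem for Revising Beliefs and Intentions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of van Zee and Doder's representation theorem for revising strong beliefs and intentions up to a fixed time bound. The theorem says that their twelve postulates hold exactly when beliefs are revised by a faithful total pre-order and intentions by a selection function. We obtain the pre-order from an explicit numerical score, so totality and transitivity need no argument. We use no characteristic formulas of trees, no completeness theorem and no earlier representation theorem. The vocabulary may be finite or countably infinite. Incoming beliefs are taken to be satisfiable, since otherwise no operator meets either side of the equivalence.

## 1 Introduction

Several papers have carried the AGM theory of belief revision [Alchourrón et al., 1985] over to agents that also have intentions. One line of work follows the *database perspective* of Shoham [2009], in which a planner sends beliefs and intended actions to two databases that must remain coherent with each other. Icard et al. [2010] formalize this proposal, and van Zee et al. [2015] study belief revision in a branching-time logic designed for it. Van Zee and Doder [2016], henceforth ZD, give twelve postulates for revising both databases. Their main theorem characterizes these postulates by a total pre-order on models and a selection function on intentions. The aim of this paper is to prove that theorem more simply.

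ZD adapt the argument of Katsuno and Mendelzon [1991], henceforth KM, which compares models two at a time. This requires formulas that describe individual models, followed by a verification that the comparisons form an order. The later journal treatment [van Zee et al., 2020] also works with a finite vocabulary and with formulas describing bounded sets of models. We instead give each model a number. A model *withstands* a formula if it survives revision by some consequence of that formula, and its score is the total weight of the formulas it withstands. One short lemma shows that revision keeps exactly the models of the input with the highest score.

The proof gains in three ways. First, it needs no definability or finiteness lemma. Second, it needs no proof of totality or transitivity. Third, it covers a countably infinite vocabulary at no extra cost. As the postulates themselves require, we assume that incoming beliefs are satisfiable (Remark 1). Section 2 reviews the existing argument, Section 3 fixes the logic, and Section 4 contains the proof.

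## 2 Preliminaries: The Pairwise Proof

We recall the existing argument in order to identify the steps that we remove. Nothing in this section is used later.

### 2.1 Katsuno and Mendelzon (KM)

Over a finite propositional vocabulary, every set of interpretations is the set of models of some formula $form(\cdot)$. Given current beliefs $\psi$, KM declare $m\le n$ if $m$ satisfies $\psi$ or survives revision by $form(m,n)$. They prove that this relation is total and reflexive. They prove transitivity by a case analysis involving revision by formulas with three models. They then check faithfulness, and establish two inclusions to pass from revision by pairs to revision by arbitrary formulas.

### 2.2 Van Zee and Doder (ZD)

The models of ZD are infinite trees with a distinguished path. To apply the pairwise argument, ZD cut the trees off at a time $t$. Their Lemma 1 then provides a formula $form(M)$ for each set $M$ of cut-off models that is closed under changing the path. The same lemma underlies their selection function, which they obtain by revising $form(M)$ with a tautology.

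This route therefore has two substantial parts: the construction of $form$, and the analysis of the pairwise relation. Section 4 uses neither.

## 3 The Belief and Intention Databases

We recall the semantics of ZD; their axiomatization plays no role. A time bound $t\in\mathbb N$ is fixed throughout.

### 3.1 Strong Beliefs

Let $\mathsf{Act}$ be a finite non-empty set of actions, and let $\mathsf{Prop}$ be a finite or countable set of atoms. It contains $post(a)$ for each action $a$. It also contains $pre(\bar a)$, either for all non-empty finite action sequences $\bar a$ or for all those up to some fixed length greater than $t$. Formulas are given by
$$\theta ::= q_s \mid do(a)_s\mid \Box_s\theta\mid\theta\wedge\theta\mid\neg\theta\qquad(q\in\mathsf{Prop},\ a\in\mathsf{Act},\ s\in\mathbb N),$$
and $\Diamond_s$ abbreviates $\neg\Box_s\neg$.

**Definition 1 (Model).** A *tree* $T$ is a rooted tree without leaves, whose states carry sets of atoms and whose edges carry actions. Different edges leaving a state carry different actions. In addition:

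1. $post(a)$ holds at the end of every $a$-edge;
2. a state with $pre(a)$ has an outgoing $a$-edge;
3. a state with $pre(\bar a,b)$ has $pre(\bar a)$;
4. a state with $pre(a,\bar b)$ has an $a$-edge to a state with $pre(\bar b)$.

A *model* is a pair $(T,\pi)$, where $\pi=(\pi_0,\pi_1,\dots)$ is an infinite path from the root. It satisfies $q_s$ if $q$ holds at $\pi_s$, and $do(a)_s$ if the edge from $\pi_s$ to $\pi_{s+1}$ carries $a$. It satisfies $\Box_s\theta$ if $(T,\pi')$ satisfies $\theta$ for every path $\pi'$ through $\pi_s$. The connectives are classical.

We write $\mathbb M$ for the set of models and $Mod(\theta)$ for the models of $\theta$. Entailment $\models$ and equivalence $\equiv$ are semantic. The tree $T$ cut off at depth $t$ is denoted $T^{|t}$.

A formula is *bounded* if it speaks only of this part of the tree: its time indices are at most $t$, and $do(a)_s$ occurs only with $s<t$. A *strong belief* is a Boolean combination of formulas $\Box_0\theta$. The set $\mathbb B$ of bounded strong beliefs is countable, is closed under the connectives, and contains a tautology $\top$.

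We need only one fact about the logic.

**Lemma 1.** *Whether $(T,\pi)$ satisfies a formula of $\mathbb B$ depends only on $T^{|t}$.*

*Proof.* We show by induction that the truth of a bounded formula depends only on $T^{|t}$ and $(\pi_0,\dots,\pi_t)$. The atomic and Boolean cases are immediate. For $\Box_s\theta$, the initial segments of the paths through $\pi_s$ are exactly the branches of $T^{|t}$ through $\pi_s$, so the induction hypothesis applies. For $s=0$ these are all the branches of $T^{|t}$, so $\pi$ is irrelevant. ∎

Let $\mathbb M_{SB}$ consist of the non-empty sets of models in which membership of $(T,\pi)$ depends only on $T^{|t}$. These are ZD's non-empty sets of bounded models of strong beliefs, each identified with the set of its extensions. By Lemma 1, $Mod(\varphi)\in\mathbb M_{SB}$ for every satisfiable $\varphi\in\mathbb B$. The following example shows that a time bound alone does not make every member of $\mathbb M_{SB}$ definable.

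**Example 1.** Allow sequences of every length, and let $a^j$ be the sequence of $j$ copies of $a$. Let $T_k$ be a single path of $a$-edges, with $post(a)$ true everywhere and $pre(a^j)$ true at time $s$ iff $j+s\le k$. This is a tree in the sense of Definition 1, and it satisfies $\Box_0\,pre(a^j)_0$ iff $j\le k$. Hence there are infinitely many cut-off trees and uncountably many members of $\mathbb M_{SB}$, but only countably many formulas.

### 3.2 The Coherence Condition

An *intention* is a pair $(a,s)$ with $a\in\mathsf{Act}$ and $s\le t$. An *intention database* is a set of intentions, and is therefore finite.

**Definition 2 (Coherence).** For a non-empty database $I$ with earliest time $s$ and latest time $s'$, put
$$Cohere(I)=\Diamond_0\bigvee pre(a_s,\dots,a_{s'})_s .$$
The disjunction ranges over the sequences with $a_r=b$ for all $(b,r)\in I$. An empty disjunction is false, and $Cohere(\emptyset)=\top$. A pair $(M,I)$ is *coherent* if some model in $M$ satisfies $Cohere(I)$. A pair $(\psi,I)$ is coherent if $(Mod(\psi),I)$ is.

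We use only two consequences of this definition. If $(M,I)$ is coherent, then $M\ne\emptyset$. If $M\neq\emptyset$, then $(M,\emptyset)$ is coherent.

## 4 Revision of Beliefs and Intentions

**Postulates.** Let $\mathbb S$ be the set of satisfiable members of $\mathbb B$. The next three definitions are those of ZD.

**Definition 3 (Revision Operator).** A *revision operator* $*_t$ takes a pair $(\psi,I)$ and an input $(\varphi,i)$, where $\psi\in\mathbb B$, $I$ is a database, $\varphi\in\mathbb S$ and $i$ is an intention. It returns a pair $(\psi',I')$ with $\psi'\in\mathbb B$ and $I'$ a database. The postulates concern any $\eta\in\mathbb B$ and any two revisions
$$(\psi,I)*_t(\varphi,i)=(\psi',I'),\qquad(\psi_2,I_2)*_t(\varphi_2,i_2)=(\psi_2',I_2').$$

- (P1) $\psi'\models\varphi$.
- (P2) $\psi'\equiv\psi\wedge\varphi$ whenever $\psi\wedge\varphi$ has a model.
- (P3) $\psi'$ has a model whenever $\varphi$ has one.
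- (P4) $\psi'\equiv\psi_2'$ whenever $\psi\equiv\psi_2$ and $\varphi\equiv\varphi_2$.
- (P5) $\psi'\wedge\eta\models\psi_2'$ whenever $\psi\equiv\psi_2$ and $\varphi_2\equiv\varphi\wedge\eta$.
- (P6) $\psi_2'\models\psi'\wedge\eta$ whenever $\psi\equiv\psi_2$, $\varphi_2\equiv\varphi\wedge\eta$, and $\psi'\wedge\eta$ has a model.
- (P7) $(\psi',I')$ is coherent.
- (P8) $i\in I'$ whenever $(\psi',\{i\})$ is coherent.
- (P9) $I\cup\{i\}\subseteq I'$ whenever $(\psi',I\cup\{i\})$ is coherent.
- (P10) $I'\subseteq I\cup\{i\}$.
- (P11) $I'=I_2'$ whenever $I=I_2$, $i=i_2$ and $\psi'\equiv\psi_2'$.
- (P12) No $J$ with $I'\subsetneq J\subseteq I\cup\{i\}$ makes $(\psi',J)$ coherent.

**Definition 4 (Selection Function).** A *selection function* $\gamma_I$ for $I$ assigns to each $M\in\mathbb M_{SB}$ and each intention $i$ a database $I'=\gamma_I(M,i)$ such that:

- (S1) $(M,I')$ is coherent.
- (S2) $i\in I'$ whenever $(M,\{i\})$ is coherent.
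- (S3) $I\cup\{i\}\subseteq I'$ whenever $(M,I\cup\{i\})$ is coherent.
- (S4) $I'\subseteq I\cup\{i\}$.
- (S5) No $J$ with $I'\subsetneq J\subseteq I\cup\{i\}$ makes $(M,J)$ coherent.

**Definition 5 (Faithful Assignment).** A *faithful assignment* gives each database $I$ a selection function $\gamma_I$, and each $\psi\in\mathbb B$ a total pre-order $\le_\psi$ on $\mathbb M$, such that:

- (F1) Any two models of $\psi$ are tied in $\le_\psi$.
- (F2) Every model of $\psi$ is strictly below every non-model of $\psi$.
- (F3) Equivalent formulas receive the same pre-order.
- (F4) $(T,\pi)$ and $(T_2,\pi_2)$ are tied whenever $T^{|t}=T_2^{|t}$.

For a total pre-order $\le$, we write $\min(X,\le)=\{m\in X: m\le n\text{ for all }n\in X\}$.

**Scores.** Suppose that $*_t$ satisfies (P1)–(P6), and fix $\psi\in\mathbb B$. For $\varphi\in\mathbb S$, let $C(\varphi)$ be the set $Mod(\psi')$ obtained by revising $\psi$ with $\varphi$. By (P4), it does not depend on the intentions. By (P1) and (P3), it is a non-empty subset of $Mod(\varphi)$.

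If $\varphi\models\beta$, then $\varphi\equiv\beta\wedge\varphi$. Applying (P5) and (P6) to the revisions by $\beta$ and by $\varphi$ gives, for all $\varphi,\beta\in\mathbb S$:

> **(A)** If $\varphi\models\beta$ and $C(\beta)$ contains a model of $\varphi$, then $C(\varphi)=C(\beta)\cap Mod(\varphi)$.

Enumerate $\mathbb S$ as $\alpha_1,\alpha_2,\dots$, using the same enumeration for every $\psi$.

**Definition 6 (Score).** A model $m$ *withstands* $\alpha\in\mathbb S$ if $m\in C(\beta)$ for some $\beta\in\mathbb S$ with $\alpha\models\beta$. Its *score* is
$$u_\psi(m)=\sum_{k\,:\ m\text{ withstands }\alpha_k}2^{-k}.$$

**Lemma 2.** *Let $\varphi\in\mathbb S$, $m\in C(\varphi)$ and $n\models\varphi$. Then $u_\psi(m)\ge u_\psi(n)$, and the inequality is strict if $n\notin C(\varphi)$.*

*Proof.* Let $n$ withstand $\alpha$, say $\alpha\models\beta$ and $n\in C(\beta)$. Suppose that $m\notin C(\varphi\vee\beta)$. By (A), the set $C(\varphi\vee\beta)$ then contains no model of $\varphi$. In particular it omits $n$, so by (A) again it contains no model of $\beta$. This is impossible for a non-empty set of models of $\varphi\vee\beta$. Hence $m\in C(\varphi\vee\beta)$, and so $m$ withstands $\alpha$. This proves $u_\psi(m)\ge u_\psi(n)$.

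Moreover, $m$ withstands $\varphi$ itself. If $n$ does too, then (A) gives $n\in C(\varphi)$. So if $n\notin C(\varphi)$, the sum for $m$ has an additional positive term. ∎

**Representation Theorem.** We can now prove both directions.

**Theorem 1 (van Zee and Doder).** *Let $*_t$ be a revision operator, with time bound $t$ and satisfiable incoming beliefs as in Definition 3. Then (P1)–(P12) hold if and only if there is a faithful assignment under which every revision $(\psi,I)*_t(\varphi,i)=(\psi',I')$ satisfies:*

1. $Mod(\psi')=\min(Mod(\varphi),\le_\psi)$;
2. $I'=\gamma_I(Mod(\psi'),i)$.

*Proof.* ($\Rightarrow$) Define
$$m\le_\psi n\quad\text{iff}\quad u_\psi(m)\ge u_\psi(n).$$
This is a total pre-order because it compares real numbers. Since $C(\varphi)$ is a non-empty subset of $Mod(\varphi)$, Lemma 2 gives clause 1.

If $\psi$ is unsatisfiable, (F1) and (F2) are vacuous. Otherwise $C(\top)=Mod(\psi)$ by (P2), and (F1) and (F2) are Lemma 2 with $\varphi=\top$. By (P4), equivalent formulas have the same function $C$ and hence the same scores, which gives (F3). The score of $m$ depends only on which sets $C(\beta)$ contain $m$. Each of these is defined by a formula of $\mathbb B$, so Lemma 1 gives (F4).

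Now fix $I$, $i$ and $M\in\mathbb M_{SB}$. If there are $\psi,\varphi$ such that $(\psi,I)*_t(\varphi,i)=(\psi',I')$ and $Mod(\psi')=M$, put $\gamma_I(M,i)=I'$. This is unambiguous by (P11), and it secures clause 2. Conditions (S1)–(S5) are then (P7)–(P10) and (P12).

If there are no such $\psi,\varphi$, any value obeying (S1)–(S5) will do. Let $J_0=\{i\}$ if $(M,\{i\})$ is coherent, and $J_0=\emptyset$ otherwise. Then $(M,J_0)$ is coherent. Take a set $J$ of largest size such that $J_0\subseteq J\subseteq I\cup\{i\}$ and $(M,J)$ is coherent. It satisfies all five conditions.

($\Leftarrow$) Clause 2 and (S1)–(S5) give (P7)–(P10) and (P12). Postulate (P11) holds because $\gamma_I$ is a function. Coherent beliefs have a model, so (P7) gives (P3). Clause 1 gives (P1), and together with (F3) it gives (P4).

For the remaining three postulates, write $\min X$ for $\min(X,\le_\psi)$ and observe:

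> **(B)** If $Y\subseteq X$ and $Y$ meets $\min X$, then $\min Y=Y\cap\min X$.

The inclusion $\supseteq$ is immediate. For $\subseteq$, pick $x\in Y\cap\min X$. Every $y\in\min Y$ satisfies $y\le_\psi x$, and so lies in $\min X$.

If $\psi'\wedge\eta$ has no model, (P5) and (P6) are trivial. Otherwise they follow from (F3) and (B), with $X=Mod(\varphi)$ and $Y=Mod(\varphi\wedge\eta)$. Finally, suppose that $\psi\wedge\varphi$ has a model. Then (F1) and (F2) give $\min\mathbb M=Mod(\psi)$, and (B) with $X=\mathbb M$ and $Y=Mod(\varphi)$ gives (P2). ∎

**Remark 1.** ZD do not explicitly require $\varphi$ to be satisfiable, but nothing is lost by doing so. For unsatisfiable $\varphi$, each of (P1) and clause 1 forces $Mod(\psi')=\emptyset$. This contradicts (P7) on one side, and clause 2 with (S1) on the other. If such inputs are admitted, both sides of the theorem are false for every operator, and the equivalence is trivial. Likewise, (S1) excludes the empty set from the domain of a selection function.

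## 5 Related Work

Theorem 1 is due to van Zee and Doder [2016], and its belief half is modeled on the theorem of Katsuno and Mendelzon [1991]. Our converse direction is the usual verification, with (P3) obtained from coherence. As in ZD, the selection function is read off from the operator by means of (P11), although we do so without $form(M)$.

Property (A) is the choice axiom of Arrow [1959]. Hansson [1968] shows that on a domain closed under finite unions it yields a rationalizing total pre-order, and Bonanno [2009] discusses the link between such results and AGM revision. Comparing two inputs through their disjunction, as in Lemma 2, is a standard step there and in the work of Lehmann and Magidor [1992]. Grove [1988] represents revision over infinite languages by systems of spheres. Falakh et al. [2021] treat arbitrary Tarskian logics: they first extract a total relation, and then show that transitivity can be achieved in logics with disjunction. The existence of a pre-order without a finiteness assumption is therefore known, and we claim no novelty for it.

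Summing weights $2^{-k}$ over a countable family is a classical way of turning a given preference order into a utility function [Rader, 1963]. Our contribution is to apply this device directly to the formulas a model withstands, before any order has been constructed. We are not aware of an earlier proof that does so.

Another familiar construction, for finite domains, ranks the alternatives by repeatedly removing the chosen ones. Horan and Sprumont [2015] study it as the sequential solution. It also avoids a transitivity proof, but it needs a recursion and a termination argument. Here that argument would rest on showing that there are only finitely many non-equivalent bounded beliefs, which fails in the setting of Example 1. The score needs none of these steps.

## 6 Conclusion

We have proved the representation theorem for time-bounded revision of satisfiable strong beliefs and intentions from one explicit score and two applications of Arrow's axiom to a disjunction. The tree semantics enters only through Lemma 1, and coherence only through the two observations after Definition 2.

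The weights require a countable language, and we make no claim that the score is efficient to compute. We have not treated iterated revision. It would be interesting to see whether the score also shortens the proofs for that setting in van Zee et al. [2020].
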